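# Screen, Flip, and Learn: Near-Optimal Linear Reward Learning in Polynomial Time from Disjoint Experts with Unknown Signed Trust

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference data often come from many experts who label private sets of trajectory pairs and may be reliable, noisy, or adversarial. A natural model multiplies a shared reward by an unknown signed trust for each expert. Its likelihood is nonconvex and has one nuisance parameter per expert. We give a polynomial-time estimator for $d$-dimensional linear rewards that overcomes both difficulties. We assume bounded trusts and reward gaps, a constant mean-square gap on each expert's queries, and polylogarithmically many labels per expert. The queries are otherwise arbitrary, and no overlap or warm start is needed.

When the trusts are bounded away from zero, the squared error of the reward direction, measured in the information norm of the queries, is $\tilde O(d)$. This holds for any number of experts and any pattern of signs. We prove an $\Omega(d)$ lower bound on every sufficiently informative fixed design. If $N_0$ labels come from experts with near-zero trust, the upper bound persists after discarding $\tilde O(d+\sqrt{dN_0})$ informative labels. When those experts are purely noisy, a reliable majority with an explicit margin also determines the global sign.

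## 1 Introduction

Preference-based reinforcement learning (PBRL) fits a reward to comparisons of trajectories and then optimizes it. Hosseini et al. (2026) study PBRL with experts who label disjoint queries. Their method, TriTrust-PBRL, learns a signed trust for each expert together with the reward, so that feedback can be kept, ignored, or inverted. Their experiments show that an identity index can be useful even when no query is labeled twice. Their theory proves identifiability when experts share comparisons. It leaves open how much signal passes between disjoint experts, and whether an efficient algorithm can extract it.

There are two obstacles. The first is the unknown **signs**. With $K$ experts there are $2^K$ sign patterns, and an expert who sees only a few directions of the feature space cannot be oriented in isolation. The second is the unknown **magnitudes**. A parameter count suggests an error of order $d+K$, which is nearly vacuous when each expert contributes few labels.

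We show that, for linear rewards under the assumptions of Section 3.1, neither obstacle costs more than logarithmic factors relative to the information in the queries. That information is described by an explicit matrix $H$.

Our contributions are:

- a polynomial-time estimator with squared $H$-error $\tilde O(d)$, for arbitrary queries and signs, when trusts are bounded away from zero (Theorem 1);
- a screening rule that extends the guarantee to arbitrary bounded trusts, with a bound on the informative labels it discards (Theorem 1);
- a matching lower bound for each fixed design whose information gap is at least $d$ (Theorem 2); and
- branch selection and a policy guarantee under a reliable majority with a quantitative margin (Corollary 2).

The proofs use two tools. The first is an online algorithm that competes with rank-one $d\times d$ matrices at a cost of order $d$ rather than $d^2$. The second is a residual that cancels an expert's trust, up to an exponentially small error, and points toward the true reward from every candidate.

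## 2 Related Work

The closest work concerns heterogeneous ranking models, incidental parameters, and online learning of matrices.

### 2.1 Heterogeneous Preference Models

For a single known trust, Shah et al. (2016) and Zhu et al. (2023) bound the error of Bradley–Terry estimation in the seminorm of the design. Theorem 1 is an analogue for unknown signed trusts.

Jin et al. (2020) study the signed model for fixed items. They prove convergence of alternating gradient descent from a point near the truth. Xu et al. (2026) prove asymptotic normality for a fixed panel of positive-trust judges, each of whom sees every pair with positive probability. Yu et al. (2026) allow partial sampling under overlap conditions, and Shejole et al. (2026) use an EM procedure. We know of no published estimator that is both efficient and near-optimal on arbitrary disjoint designs.

### 2.2 Incidental Parameters and Small Batches

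Fitting one nuisance parameter per small sample can make maximum likelihood inconsistent (Neyman and Scott, 1948). Functional differencing (Bonhomme, 2012) and its approximate form (Dhaene and Weidner, 2023) seek moment conditions that remove such parameters exactly or to high order. Lemma 2 uses the same idea of high-order cancellation. It adds a global inequality, valid at every candidate reward, which makes the moment condition algorithmically useful.

Jain et al. (2023) learn from small heterogeneous batches drawn from a few subgroups. Here every expert may have its own design and scale.

### 2.3 Perceptrons and Online Matrix Prediction

Updating along the residual of a fitted link comes from the Isotron (Kalai and Sastry, 2009). Lemma 1 builds on the second-order Perceptron (Cesa-Bianchi et al., 2005), the block embedding of Hazan et al. (2012), and the log-determinant potential of Christiano (2014). Its bound holds for arbitrary features and scales with the comparator's own squared responses. This gives a fast rate without assumptions on conditioning.

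## 3 Proposed Method: Reward Learning Without Fitting Trust

### 3.1 Model and Objective

The reward is $R^*(\tau)=\langle\theta^*,\phi(\tau)\rangle$, with $\theta^*\in\mathbb R^d$ and $d\ge2$. A query is a feature difference $x=\phi(\tau)-\phi(\tau')$. Expert $k$ labels the $m_k$ rows of a matrix $X_k$, whose reward gaps are $u_k=X_k\theta^*$. Its labels lie in $\{\pm1\}$ and are independent, with

$$\mathbb E\,y_{ki}=\tanh(\alpha_ku_{ki}).\tag{1}$$

This is the model of Hosseini et al. with trust rescaled by two. The pair $(X_k,\alpha_k)$ may depend on the data of earlier experts, in which case (1) holds conditionally. The total $N=\sum_km_k$ is fixed.

Write $|\cdot|$ for the Euclidean norm. Fix known $\kappa\in(0,\frac12]$, $L\ge1$ and $\delta\in(0,1)$. Constants $c,C>0$ depend only on $\kappa$ and may change from line to line. Put

$$\Lambda=\lceil10\log(2NL/\delta)\rceil,\qquad n=\lceil C_0\Lambda^2\rceil,$$

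where $C_0$ is a sufficiently large such constant. We assume:

- **(A1) Boundedness.** Every query has $|x|\le1$ and $|\langle\theta^*,x\rangle|\le1$. Also $|\theta^*|\le L$ and $|\alpha_k|\le1/\kappa$.
- **(A2) Nontrivial queries.** Every expert has $|u_k|^2\ge\kappa m_k$.
- **(A3) Minimum workload.** Every expert has $m_k\ge6n$.

We set $c_0=\kappa\tanh(1/\kappa)$, so that $t\tanh t\ge c_0t^2$ for $|t|\le1/\kappa$.

Call an expert *informative* if $|\alpha_k|\ge\kappa$, and let $\mathcal S$ be the set of these experts. Let $N_0$ be a deterministic bound on the number of labels from all other experts. The algorithm knows neither $\mathcal S$ nor $N_0$.

An expert reveals its gaps only up to scale. We therefore define the positive semidefinite matrix $H_k$ by

$$w^\top H_kw=\operatorname{dist}(X_kw,\mathbb Ru_k)^2 .$$

For an informative expert, this is within constant factors of the Fisher information that remains after profiling out $\alpha_k$. For a set $\mathcal A$ of experts, put

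$$H_{\mathcal A}=\sum_{k\in\mathcal A}H_k,\qquad \operatorname{err}_{\mathcal A}(\hat\theta)=\frac{|\theta^*|^2}{|\hat\theta|^2}\,\hat\theta^\top H_{\mathcal A}\hat\theta .$$

Write $H=H_{\mathcal S}$, and note that $H\theta^*=0$. The *information gap* $\lambda$ is the least eigenvalue of $H$ on $\theta^{*\perp}$. If $\lambda>0$, then

$$\sin^2\angle(\hat\theta,\theta^*)\le\frac{\operatorname{err}_{\mathcal S}(\hat\theta)}{\lambda|\theta^*|^2}.\tag{2}$$

Directions orthogonal to all queries, such as an additive constant in the reward, should be projected out first.

### 3.2 Removing the Sign

Average $y_ix_i$ over a few queries of one expert, and call the result a *key* $b$. The number $\langle b,\theta^*\rangle$ tends to have the sign of that expert's trust. Suppose that its other labels give an update $g$ for which $\langle g,\theta^*\rangle$ also tends to have this sign. Then $gb^\top$ correlates positively with $\theta^*\theta^{*\top}$ for reliable and adversarial experts alike.

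A generic learner would pay for the $d^2$ entries of this matrix. The following *bilinear Perceptron* does not. It keeps a $2d\times2d$ matrix, initially $Z=L^{-2}I$. Given $b$, it outputs the upper half $w$ of $Z^{-1}(0,b)$. It then receives some $g\perp w$ and updates

$$Z\leftarrow Z+\begin{pmatrix}gg^\top&gb^\top\\ bg^\top&\frac{q}{1+q}bb^\top\end{pmatrix},\qquad q=(g,0)^\top Z^{-1}(g,0).\tag{3}$$

**Lemma 1 (Bilinear Perceptron).** *The matrix $Z$ remains positive definite. Suppose $|\theta|\le L$ and $|\langle b_t,\theta\rangle|\le1$ for all $t$. Then for every $h\in(0,1]$,*

$$2h\sum_t\langle g_t,\theta\rangle\langle b_t,\theta\rangle\le2+h^2\sum_t\langle g_t,\theta\rangle^2+2d\log\Big(1+L^2\sum_t(|g_t|^2+|b_t|^2)\Big).$$

### 3.3 Removing the Magnitude

The candidate $w$ predicts a vector of gaps $v$. We need a residual orthogonal to $v$ that correlates with the true logits whenever $v$ has the wrong direction. Any bias will accumulate over experts, so it must be very small.

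**Lemma 2 (Trust-free residual).** *Let $n\le p\le N$. A randomized polynomial-time procedure maps $v\in\mathbb R^p$ and $y\in\{\pm1\}^p$ to a vector $r$ with $\langle r,v\rangle=0$ and $|r|\le Cp$. It depends on $v$ only through $\mathbb Rv$. Suppose that the $y_i$ are independent with means $\tanh\eta_i$, where*

$$|\eta|_\infty\le1/\kappa,\qquad|\eta|^2\ge\tfrac\kappa2\,p\,|\eta|_\infty^2 .$$

*Then*

$$\mathbb E\langle r,\eta\rangle\ge c\operatorname{dist}(\eta,\mathbb Rv)^2-e^{-\Lambda}.$$

Appendices A and B prove the two lemmas.

### 3.4 Combining the Components

**Blocks.** Partition each expert's queries uniformly at random into $T=\lfloor m_k/n\rfloor\ge6$ blocks of prescribed sizes in $[n,2n]$. Index the blocks $V_t$ by $t\in\mathbb Z_T$.

**Rounds.** A round uses three distinct blocks: a key block $V$, and two others whose union $U$ is the *body*. Let $X_U$, $u_U$ and $y_U$ be the queries, gaps and labels of the body. The round does the following.

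1. Send $b=|V|^{-1}\sum_{i\in V}y_ix_i$ to a bilinear Perceptron, and receive $w$.
2. Set $v=X_Uw$, and compute $r$ from $(v,y_U)$ by Lemma 2.
3. Update with $g=X_U^\top r$, which is orthogonal to $w$.

The round *passes* if $v\ne0$ and $|\langle y_U,v\rangle|\ge\vartheta\sqrt{|U|}\,|v|$, where $\vartheta=\frac13c_0\kappa\sqrt{\kappa/2}$.

**Schedule.** For each $t$ and each integer $j\ge0$ with $2^j\le T/2$, schedule a round with body $V_t\cup V_{t+2^j}$ and key block $V_{t-1}$.

Each block occurs in at most $3\log_2T$ scheduled rounds. Greedy coloring therefore gives at most $9\log_2T$ classes of pairwise disjoint rounds. Split each class into at most four parts of at most $\lfloor T/6\rfloor$ rounds, and call these parts *colors*. A common palette of $36\lceil\log_2N\rceil$ colors serves all experts. Each color leaves at least half of an expert's blocks unused.

**Algorithm 1.**

1. For each color, initialize two bilinear Perceptrons, a *screener* and a *learner*.
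2. For each expert in order, and for each color:
   - Run the screener on $\lfloor T/6\rfloor$ disjoint rounds, formed by a fixed rule from the blocks that this color does not use.
   - If any of them passes, accept the expert and run the learner on its scheduled rounds of this color.
3. Let $\mathcal A$ be the set of experts accepted in every color. Define $\hat H$ by $w^\top\hat Hw=\sum\operatorname{dist}(X_Uw,\mathbb Rv)^2$, summing over their scheduled rounds.
4. Put $\beta=C\Lambda^6d$, with $C$ sufficiently large. Find $\Theta\succeq0$ whose trace is at least half the maximum, subject to
$$\operatorname{tr}\Theta\le L^2,\qquad\operatorname{tr}(\hat H\Theta)\le\beta,\qquad x^\top\Theta x\le1\ \text{ for every observed query }x.$$
5. Diagonalize $\Theta=\sum_j\sigma_je_je_j^\top$. Return $\mathcal A$ and $\hat\theta=\sum_j\pm\sqrt{\sigma_j}\,e_j$, with independent uniform signs.

The algorithm takes polynomially many real-arithmetic operations, counting evaluations of elementary functions and eigendecompositions. Step 4 is a bounded, strictly feasible semidefinite program.

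## 4 Recovery, Optimality, and Branch Selection

**Identifiability.** Suppose every trust is zero or informative. If $(\theta,\alpha')$ gives the same label law on a fixed design, then $\alpha_k'X_k\theta=\alpha_ku_k\ne0$ for $k\in\mathcal S$, so $H\theta=0$. Conversely, a small step from $\theta^*$ within $\ker H$ only rescales each $u_k$ with $k\in\mathcal S$, and the trusts can absorb this. Thus model (1) determines the line $\mathbb R\theta^*$ exactly when $\lambda>0$. No shared query is required.

**Recovery.** Our main result turns this criterion into an efficient finite-sample guarantee.

**Theorem 1 (Efficient recovery).** *Assume (A1)–(A3). For $M=C\Lambda^6(d+\sqrt{dN_0})$, the following hold with probability at least $1-\delta$.*

1. ***Screening.*** *Every $k\in\mathcal A$ has $|\alpha_k|\ge\vartheta/2$, and $\sum_{k\in\mathcal S\setminus\mathcal A}m_k\le M$.*
2. ***Accepted experts.*** *$\operatorname{err}_{\mathcal A}(\hat\theta)\le C\Lambda^7d$.*
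3. ***All informative experts.*** *$\operatorname{err}_{\mathcal S}(\hat\theta)\le C\Lambda^7(d+\sqrt{dN_0})$. If $N_0=0$ or $\lambda\ge2M$, then*
$$\operatorname{err}_{\mathcal S}(\hat\theta)\le C\Lambda^7d .$$

The number of experts does not appear. When $N_0=0$, the bound requires no condition on $\lambda$.

**Optimality.** The lower bound keeps the queries fixed, so it applies to each design separately.

**Theorem 2 (Lower bound for each design).** *Fix nonadaptive queries and parameters satisfying (A1)–(A2), with every trust zero or informative, and suppose $\lambda\ge d$. For every estimator, there are parameters on the same queries under which*

$$\mathbb E\operatorname{err}_{\mathcal S}(\hat\theta)\ge cd .$$

*With $\kappa/16$ in place of $\kappa$, these parameters satisfy (A1)–(A2) and have the same set $\mathcal S$.*

On isotropic random designs, Theorem 1 gives the usual known-trust rate up to logarithms.

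**Corollary 1 (Random queries).** *Assume (A1) and (A3), with fixed workloads and fixed informative trusts. Let the queries be i.i.d. with $\mathbb Exx^\top=I/d$ and $\mathbb E\langle\theta^*,x\rangle^2\ge2\kappa$. With probability at least $1-2\delta$,*

$$\sin^2\angle(\hat\theta,\theta^*)\le C\Lambda^7d/N .$$

Uniformly random comparisons of $d+1$ items have this second moment, with $x=(e_i-e_j)/\sqrt2$ in the sum-zero subspace.

**Branch selection.** The labels cannot distinguish $(\theta^*,\alpha)$ from $(-\theta^*,-\alpha)$. As in Hosseini et al., we resolve this by a reliable majority, which is needed here only for the final sign. Replace $\hat\theta$ by $-\hat\theta$ if

$$\sum_{k\in\mathcal A}m_k\operatorname{sign}\langle y_k,X_k\hat\theta\rangle<0 .$$

**Corollary 2 (Correct branch).** *Assume (A1)–(A3), with nonadaptive queries and trusts, every trust zero or informative, and $\lambda>0$. Let $N_+$ and $N_-$ count the labels of experts with positive and negative trust. Put $\rho=\|\sum_kX_k^\top X_k\|_{\rm op}/\lambda$, and suppose*

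$$N_+-N_-\ge C\rho\Lambda^7(d+\sqrt{dN_0}).$$

*With probability at least $1-2\delta$, the oriented estimate has $\langle\hat\theta,\theta^*\rangle>0$. On the same event, if $\hat\pi$ maximizes the learned reward over a policy class, then every $\pi$ in the class satisfies*

$$\mathbb E_\pi R^*-\mathbb E_{\hat\pi}R^*\le2\sqrt{\operatorname{err}_{\mathcal S}(\hat\theta)\;\psi^\top H^+\psi},\qquad\psi=\mathbb E_\pi\phi-\mathbb E_{\hat\pi}\phi ,$$

*where $H^+$ is the pseudoinverse.*

Appendices C–E contain the proofs.

## 5 Limitations and Future Directions

The results cover linear rewards, including tabular scores and linear heads on fixed features. They do not cover learned features, or adversaries who depart from (1). An expert who returns for a new, adaptively chosen session is treated as a new source.

We have not optimized the logarithmic factors or the dependence on $\kappa$, which is very large, and we report no experiments. We do not prove that the workload $\Lambda^2$ or the term $\sqrt{dN_0}$ is necessary. The guarantees concern Algorithm 1 and say nothing about convergence of gradient descent on the joint likelihood.

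## 6 Conclusion

Under (A1)–(A3), with trusts bounded away from zero, a polynomial-time algorithm extracts the information that disjoint experts carry about a linear reward, up to logarithmic factors. It needs no repeated labels and no initial guess. Experts with near-zero trust can be screened at a quantified cost, and a majority is used only to orient the result.

## Appendix A: Proof of Lemma 1

**Step 1: One update.** Suppose $Z\succ0$, and put $G=Z^{-1/2}(g,0)$ and $F=Z^{-1/2}(0,b)$. Then $\langle G,F\rangle=\langle g,w\rangle=0$ and $|G|^2=q$. Write $f=|F|^2$.

After conjugation by $Z^{-1/2}$, the updated matrix is the identity outside a plane containing $G$ and $F$. On that plane it is

$$\begin{pmatrix}1+q&\sqrt{qf}\\ \sqrt{qf}&1+\frac{qf}{1+q}\end{pmatrix}.$$

This matrix has determinant $1+q$ and a positive diagonal. So (3) preserves positive definiteness and multiplies $\det Z$ by $1+q$.

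**Step 2: The potential.** Each update raises the trace by at most $|g_t|^2+|b_t|^2$. The arithmetic–geometric mean inequality, applied to the eigenvalues of the final $Z$, gives

$$\sum_t\frac{q_t}{1+q_t}\le\sum_t\log(1+q_t)=\log\det(L^2Z)\le2d\log\Big(1+L^2\sum_t(|g_t|^2+|b_t|^2)\Big).$$

**Step 3: The comparator.** Evaluating the final quadratic form at $(h\theta,-\theta)$ gives

$$0\le2+h^2\sum_t\langle g_t,\theta\rangle^2-2h\sum_t\langle g_t,\theta\rangle\langle b_t,\theta\rangle+\sum_t\frac{q_t}{1+q_t}\langle b_t,\theta\rangle^2 .$$

Step 2 bounds the last sum. ∎

## Appendix B: Proof of Lemma 2

Here and below we use Hoeffding's inequality (Hoeffding, 1963). An average of $k$ variables in $[-1,1]$, independent or sampled without replacement, deviates from its mean by more than $t$ with probability at most $2e^{-kt^2/2}$. For independent variables, a weighted sum with unit-norm weights deviates by more than $\sqrt{2\Lambda}$ with probability at most $2e^{-\Lambda}$.

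Write $\mu_i=\tanh\eta_i$. If $v=0$, return $r=y$, for which $\mathbb E\langle r,\eta\rangle\ge c_0|\eta|^2$. Otherwise rescale $v$ so that its first coordinate of largest modulus, $v_{i^*}$, equals $1$. Put $s=c_0\kappa/4$.

**Step 1: Concentrated predictions.** If $|v|_1\le sp$, return $r=y-\langle y,v\rangle e_{i^*}$. Then $r\perp v$, $|r|\le2p$, and

$$\mathbb E\langle r,\eta\rangle\ge c_0|\eta|^2-sp|\eta|_\infty^2\ge\tfrac12c_0|\eta|^2 .$$

From now on $|v|_1>sp$, and hence $|v|^2\ge s^2p$.

**Step 2: A rough scale.** For a set $I$ of coordinates, define

$$F_I(z)=\frac1{|I|}\sum_{i\in I}v_i\tanh(zv_i),\qquad Y_I=\frac1{|I|}\sum_{i\in I}v_iy_i,\qquad M_I=\frac1{|I|}\sum_{i\in I}v_i\mu_i .$$

Let $A=1/(s(1-\tanh(1/\kappa)))$. Since $t(1-\tanh At)\le1/A$ for $t\ge0$, we have $F_{[p]}(A)>|M_{[p]}|$. As $F_{[p]}$ is odd and continuous, $F_{[p]}(a_*)=M_{[p]}$ for some $|a_*|<A$.

Call $I$ *spread* if $\sum_{i\in I}v_i^2\ge s^2|I|/2$. For a spread set, $c\le F_I'\le1$ on $[-A-1,A+1]$.

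Let $J=4\Lambda$. Partition $[p]$ uniformly at random into $I_0,\dots,I_J$, with prescribed sizes satisfying

$$|I_0|=\lfloor p/4\rfloor,\qquad|I_j|\ge\tfrac p8\max\{2^{-j},1/J\}\quad(j\ge1).$$

Put $I=[p]\setminus I_0$. Let $\varepsilon$ be a small constant, chosen below before $C_0$. The constants $c,C$ in this proof do not depend on $\varepsilon$ or $C_0$. Let $a$ minimize $|F_{[p]}(a)-Y_{I_0}|$ over an $\varepsilon$-net of $[-A,A]$.

Let $\mathcal E$ be the event that:

- $|Y_{I_0}-M_{[p]}|\le\varepsilon$; and
- for every $j\ge1$, the set $I_j$ is spread and $|M_{I_j}-F_{I_j}(a_*)|\le\varepsilon$.

Every part has at least $C_0\Lambda/32$ elements, so $\Pr(\mathcal E^c)\le e^{-4\Lambda}$ for large $C_0$.

On $\mathcal E$, we have $|F_{[p]}(a)-M_{[p]}|\le3\varepsilon$, so $|a-a_*|\le C\varepsilon$. Also $I$ is spread and $|M_I-F_I(a_*)|\le\varepsilon$. Hence there is $a_1$ with

$$F_I(a_1)=M_I,\qquad|a_1-a|\le C\varepsilon .\tag{4}$$

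**Step 3: An expansion with one factor per part.** If some $I_j$ with $j\ge1$ is not spread, return $r=0$. Otherwise put $G_j(z)=F_{I_j}(z)-F_{I_j}(a)$.

On the strip $|\operatorname{Im}z|\le\pi/4$, the function $\tanh z$ is analytic with modulus at most one. Thus $|G_j|\le2$ there, while $G_j(a)=0$ and $G_j'(a)\ge c$. Cauchy's estimates give a constant $\varrho\in(0,\pi/4)$ such that $|G_j(z)|\ge c|z-a|$ on the complex disc $|z-a|\le\varrho$.

Define vector-valued functions

$$f_0(z)=(\tanh(zv_i))_{i\in I},\qquad f_j(z)=\frac{f_{j-1}(z)-f_{j-1}(a)}{G_j(z)} .$$

They are analytic on the disc, since the singularity at $a$ is removable. By the maximum principle, $|f_j(z)|_\infty\le D^j$ there, for a constant $D\ge1$. Unwinding the recursion gives

$$f_0(z)=\sum_{j=0}^{J-1}f_j(a)\prod_{l=1}^jG_l(z)+f_J(z)\prod_{l=1}^JG_l(z).\tag{5}$$

The real vectors $f_j(a)$ are computed by dividing power series truncated at order $J$.

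**Step 4: The residual.** Until Step 6, restrict all vectors to $I$. Put

$$\zeta_l=Y_{I_l}-F_{I_l}(a),\qquad\hat f=\sum_{j=0}^{J-1}f_j(a)\prod_{l=1}^j\zeta_l .$$

Let $\varphi=f_0'(a)$, and define

$$Pz=z-\varphi\,\frac{\langle z,v\rangle}{\langle\varphi,v\rangle}.$$

We have $\langle\varphi,v\rangle\ge cp$ and $|\varphi|,|v|\le\sqrt p$, so $\|P\|_{\rm op}\le C$. The map $P$ is a projection onto $v^\perp$, and it annihilates $f_1(a)=\varphi/G_1'(a)$.

Set $\tilde r=P(y-\hat f)$. If every $|\zeta_l|\le1/(2D)$, return $\tilde r$ padded with zeros. Otherwise return $0$. In both cases $r\perp v$ and $|r|\le C\sqrt p$.

**Step 5: Its conditional mean.** Condition on the partition and on the labels in $I_0$, and suppose $\mathcal E$ holds. The $\zeta_l$ are then independent. Their means satisfy $|\bar\zeta_l|\le C\varepsilon$, which is at most $1/(4D)$ for small $\varepsilon$. Consequently

$$\Pr(r\ne\tilde r)\le2J\exp\!\big(-p/(256JD^2)\big).$$

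Always $|\tilde r|\le C\sqrt p\,(2D)^J$. For large $C_0$, replacing $r$ by $\tilde r$ therefore changes $\mathbb E\langle r,\eta\rangle$ by at most $pe^{-4\Lambda}$.

Put $\gamma=\eta-a_1v$. Then $\langle\tilde r,\eta\rangle=\langle\tilde r,\gamma\rangle$, and

$$\mathbb E\tilde r=P(\mu-f_0(a_1))+P(f_0(a_1)-\mathbb E\hat f).\tag{6}$$

By (4), $\mu-f_0(a_1)$ is orthogonal to $v$, so $P$ fixes it. The derivative of $\tanh$ is bounded below on bounded intervals. Hence the first term of (6) has inner product at least $c|\gamma|^2$ with $\gamma$.

For the second term, we have $|G_l(a_1)|\le C\varepsilon$ and

$$|G_l(a_1)-\bar\zeta_l|=|F_{I_l}(a_1)-M_{I_l}|\le\frac{|\gamma|}{\sqrt{|I_l|}}\le3\cdot2^{l/2}\frac{|\gamma|}{\sqrt p}.$$

Compare $\mathbb E\hat f$ with (5) at $z=a_1$, which lies in the disc for small $\varepsilon$. The terms with $j=0$ cancel, and $P$ removes those with $j=1$. Telescoping each remaining difference of products shows that the second term of (6) has norm at most

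$$C|\gamma|\sum_{j\ge2}j(\sqrt2D)^j(C\varepsilon)^{j-1}+C\sqrt p\,(CD\varepsilon)^J\le C\varepsilon|\gamma|+C\sqrt p\,e^{-J},$$

for small $\varepsilon$. Fix $\varepsilon$ so that also $C\varepsilon\le c/2$. Since $|\gamma|\le C\sqrt p$, the conditional mean of $\langle r,\eta\rangle$ is at least

$$c\operatorname{dist}(\eta_I,\mathbb Rv_I)^2-Cpe^{-4\Lambda}.$$

**Step 6: Averaging over the partition.** Lagrange's identity gives

$$\operatorname{dist}(\eta_I,\mathbb Rv_I)^2\ge\frac1{|v|^2}\sum_{i<j,\ i,j\in I}(\eta_iv_j-\eta_jv_i)^2,$$

with equality when $I$ is replaced by $[p]$. Each pair lies in $I$ with probability at least $1/2$. So the mean of the left side is at least $\frac12\operatorname{dist}(\eta,\mathbb Rv)^2$.

The event $\mathcal E^c$ costs at most $Cp^{3/2}e^{-4\Lambda}$. Since $C_0\le p\le e^\Lambda$, the additive errors total at most $e^{-\Lambda}$. ∎

## Appendix C: Proof of Theorem 1

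We exclude $O(N^2)$ events, each of probability at most $2e^{-\Lambda}$. Their total probability is below $\delta$.

**Step 1: Good blocks.** By (A2) and Hoeffding's inequality, we may assume that every block $V$ has $|u_V|^2\ge\kappa|V|/2$. An expert's blocks are independent of its labels. We can therefore stop the martingales below just before the first expert who violates this condition. Until then, $\eta=\alpha_ku_U$ satisfies the hypotheses of Lemma 2 in every round.

**Step 2: The misfit of one Perceptron.** Fix a screener or a learner. In its round $t$, let $\alpha_t$ be the expert's trust, and put

$$\Delta_t=\operatorname{dist}(u_U,\mathbb Rv),\qquad\xi_t=\langle g_t,\theta^*\rangle\langle b_t,\theta^*\rangle .$$

Since $r\perp v$,

$$|\xi_t|\le|\langle g_t,\theta^*\rangle|=|\langle r,u_U\rangle|\le Cn\Delta_t .\tag{7}$$

Let $\mathcal F_t$ contain:

- all data and randomness for earlier experts;
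- the current expert's queries, trust and blocks;
- its earlier rounds in this color, including screening rounds; and
- the unordered pair $\{y_V,-y_V\}$ for the current key block.

The output $w$ is linear in $b$, so $\mathbb Rv$ and $\Delta_t$ are $\mathcal F_t$-measurable. Rounds of one color are disjoint. Given $\mathcal F_t$, the body labels therefore follow (1), and $r$ is independent of the sign of the key.

The probability of $y_V$ is proportional to $\exp(\alpha_t|V|\langle b_t,\theta^*\rangle)$. With $s_t=|\langle b_t,\theta^*\rangle|$, this gives

$$\mathbb E[\langle b_t,\theta^*\rangle\mid\mathcal F_t]=s_t\tanh(\alpha_t|V|s_t)=\alpha_t\omega_t$$

for some $\omega_t\in[0,|V|]$. Lemma 2 now yields

$$\mathbb E[\xi_t\mid\mathcal F_t]\ge c\,\omega_t\alpha_t^2\Delta_t^2-|V|e^{-\Lambda}.\tag{8}$$

The last terms sum to at most one.

Fix $\tau\in\{\kappa,\vartheta/2\}$. If $|\alpha_t|\ge\tau$, then before the key is revealed, $\operatorname{sign}(\alpha_t)\langle b_t,\theta^*\rangle$ has mean at least $c_0\tau\kappa/2$. By Hoeffding's inequality, we may assume $s_t\ge c$ in all such rounds. Then $\omega_t\alpha_t^2\ge c$ in these rounds.

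Fix $h\in(0,1]$. By (7) and Hoeffding's lemma,

$$\exp\Big(h\sum_t\big(\mathbb E[\xi_t\mid\mathcal F_t]-\xi_t\big)-Ch^2n^2\sum_t\Delta_t^2\Big)$$

is a supermartingale in the number of rounds. By Markov's inequality, we may assume that its final value is at most $e^\Lambda$.

Apply Lemma 1 with $\theta=\theta^*$. Its logarithm is at most $C\Lambda$, because $|g_t|\le Cn^{3/2}$ and $|b_t|\le1$. Together with (7) and (8), this gives

$$c\sum_{|\alpha_t|\ge\tau}\Delta_t^2\le Chn^2\sum_t\Delta_t^2+\frac{Cd\Lambda}{h}.\tag{9}$$

**Step 3: Screening.** In a screening round with $v\ne0$, put $p=|U|$ and $\mu=\tanh(\alpha_ku_U)$. We may assume

$$\big|\langle y_U-\mu,v/|v|\rangle\big|\le\sqrt{2\Lambda}\le\tfrac12\vartheta\sqrt p .$$

Since $|\mu|\le|\alpha_k|\sqrt p$, passing implies $|\alpha_k|\ge\vartheta/2$.

For an informative expert, $|\langle\mu,u_U/|u_U|\rangle|\ge c_0\kappa|u_U|\ge3\vartheta\sqrt p$. Suppose $\Delta_t\le\vartheta|u_U|/\sqrt2$. Then $v\ne0$, and $v/|v|$ is within $\vartheta$ of $\pm u_U/|u_U|$, so the round passes. A failed round of an informative expert therefore has $\Delta_t^2\ge cn$.

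A rejected informative expert fails at least $T/12$ rounds. It thus contributes at least $cm_k$ to the screener's total misfit.

Apply (9) to the screener with $\tau=\kappa$ and $h=c'n^{-2}\min\{1,\sqrt{d/N_0}\}$, for a small constant $c'$. The minimum is read as $1$ if $N_0=0$. Uninformative experts contribute at most $N_0$ to $\sum_t\Delta_t^2$, so

$$\sum_{|\alpha_t|\ge\kappa}\Delta_t^2\le C\Lambda^5(d+\sqrt{dN_0}).$$

Summing over the $O(\Lambda)$ colors proves part 1.

**Step 4: Feasibility of the truth.** A learner sees only experts with $|\alpha_k|\ge\vartheta/2$. Taking $\tau=\vartheta/2$ and $h=c'n^{-2}$ in (9) bounds its total misfit by $C\Lambda^5d$. Summing over the scheduled rounds of experts in $\mathcal A$ gives

$$\theta^{*\top}\hat H\theta^*=\sum_t\Delta_t^2\le\beta .\tag{10}$$

Hence $\theta^*\theta^{*\top}$ is feasible, and $|\hat\theta|^2=\operatorname{tr}\Theta\ge|\theta^*|^2/2$.

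**Step 5: The schedule preserves information.** Define $H_U$ by $w^\top H_Uw=\operatorname{dist}(X_Uw,\mathbb Ru_U)^2$. We claim that

$$H_k\preceq\frac4\kappa\sum_UH_U,\tag{11}$$

where the sum is over expert $k$'s scheduled rounds.

Fix $w$. Regress $X_{V_t}w$ on $u_{V_t}$, and let $a_t$ be the coefficient and $Q_t$ the squared residual. For $U=V_s\cup V_t$,

$$w^\top H_Uw=Q_s+Q_t+\frac{|u_{V_s}|^2|u_{V_t}|^2}{|u_{V_s}|^2+|u_{V_t}|^2}(a_s-a_t)^2\ge Q_s+Q_t+\frac{\kappa n}4(a_s-a_t)^2 .$$

If $\bar a$ is the average of the $a_t$, then

$$w^\top H_kw\le\sum_tQ_t+2n\sum_t(a_t-\bar a)^2 .$$

For each nonzero $\ell\in\mathbb Z_T$, repeated doubling gives some $2^j\le T/2$ for which $2^j\ell/T$ is at distance at least $1/4$ from the integers. For this $j$, $|e^{2\pi i2^j\ell/T}-1|^2\ge2$. Parseval's identity therefore gives

$$2\sum_t(a_t-\bar a)^2\le\sum_{j,t}(a_{t+2^j}-a_t)^2 .$$

The last three displays prove (11).

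**Step 6: From predicted to true gaps.** For nonzero $u,v$ and any $z$, projecting first onto $\mathbb Rv$ shows that

$$\operatorname{dist}(z,\mathbb Ru)^2\le2\operatorname{dist}(z,\mathbb Rv)^2+2|z|^2\sin^2\angle(u,v).\tag{12}$$

This also holds for $v=0$ if the sine is read as one.

In round $t$, the squared sine is $\Delta_t^2/|u_U|^2\le2\Delta_t^2/(\kappa|U|)$. Feasibility gives $\operatorname{tr}(X_U^\top X_U\Theta)\le|U|$. Summing (12) over rounds, as an inequality between quadratic forms, and using (10) and (11), we obtain

$$\operatorname{tr}(H_{\mathcal A}\Theta)\le C\operatorname{tr}(\hat H\Theta)+C\sum_t\Delta_t^2\le C\beta .$$

**Step 7: Rounding.** Let $P_k$ be the orthogonal projection onto $u_k^\perp$, so that $H_k=(P_kX_k)^\top P_kX_k$. By Hoeffding's inequality, we may assume $\langle z,\hat\theta\rangle^2\le2\Lambda z^\top\Theta z$ for all $N$ rows $z$ of the matrices $P_kX_k$. Thus

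$$\hat\theta^\top H_k\hat\theta\le2\Lambda\operatorname{tr}(H_k\Theta)\quad\text{for every }k.$$

With Steps 4 and 6, this proves part 2. Since $\operatorname{tr}(H_k\Theta)\le m_k$, part 1 then gives the first bound in part 3, which includes the case $N_0=0$.

Finally, $H_{\mathcal S\setminus\mathcal A}$ annihilates $\theta^*$ and has operator norm at most $M$. If $\lambda\ge2M$, it is at most $H/2$. Then $H\preceq2H_{\mathcal A}$, and part 2 finishes the proof. ∎

## Appendix D: Proof of Theorem 2

We use Assouad's method.

**Step 1: A cube of parameters.** Let $(\lambda_j,e_j)$ be the $d-1$ eigenpairs of $H$ on $\theta^{*\perp}$. Fix a small constant $\varepsilon\le\sqrt\kappa/4$. For $\omega\in\{\pm1\}^{d-1}$, put

$$h_\omega=\varepsilon\sum_j\omega_j\lambda_j^{-1/2}e_j,\qquad t_k(h)=\frac{\langle X_kh,u_k\rangle}{|u_k|^2}.$$

Then $|h_\omega|\le\varepsilon$, $h_\omega^\top Hh_\omega\le\varepsilon^2d$, and $|t_k(h)|\le|h|/\sqrt\kappa$. Define

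$$\theta_\omega=\tfrac12(\theta^*+h_\omega),\qquad\alpha_{k,\omega}=\frac{2\alpha_k}{1+t_k(h_\omega)} .$$

These parameters satisfy the stated conditions with $\kappa/16$.

**Step 2: Neighbors are hard to distinguish.** Expert $k$ has logits

$$\alpha_k\Big(u_k+\frac{P_kX_kh_\omega}{1+t_k(h_\omega)}\Big).$$

Changing one coordinate of $\omega$ changes $h_\omega$ by $2\varepsilon$ in the $H$-norm. It changes each $t_k$ by at most $2\varepsilon/\sqrt{\kappa\lambda}$. The squared changes of all logits therefore sum to at most

$$C\varepsilon^2+C\varepsilon^4d/\lambda\le C\varepsilon^2 .$$

The Kullback–Leibler divergence between labels with logits $\eta$ and $\eta'$ is at most $(\eta-\eta')^2/2$. By Pinsker's inequality, neighboring laws are within total variation $1/2$ when $\varepsilon$ is small.

Under a uniform $\omega$, any guess of a given $\omega_j$ thus errs with probability at least $1/4$. Hence every estimator $\hat h$ satisfies

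$$\mathbb E(\hat h-h_\omega)^\top H(\hat h-h_\omega)\ge\varepsilon^2(d-1)/4 .\tag{13}$$

**Step 3: Converting the loss.** Let $H_\omega$ be the information matrix at $\theta_\omega$. The squared sine between $u_k$ and $X_k\theta_\omega$ is at most $4|P_kX_kh_\omega|^2/(\kappa m_k)$. By (12),

$$H\preceq2H_\omega+(8\varepsilon^2d/\kappa)I .$$

Since $\lambda\ge d$, it follows that $z^\top H_\omega z\ge\frac14z^\top Hz$ for $z\perp\theta^*$.

Normalize $|\hat\theta|=1$ and put $s=\langle\hat\theta,\theta^*\rangle/|\theta^*|^2$. Then $z=\hat\theta-s(\theta^*+h_\omega)$ is orthogonal to $\theta^*$. The loss at $\theta_\omega$ equals $|\theta_\omega|^2z^\top H_\omega z$, which is at least $|\theta^*|^2z^\top Hz/16$. There are two cases.

- If $|s||\theta^*|\ge1/2$, put $\hat h=\hat\theta/s-\theta^*$. Then $z=s(\hat h-h_\omega)$.
- Otherwise, put $\hat h=0$. Since $|\theta^*|^2\ge\kappa$, we have $|z|\ge1/4$, and the loss is at least $\kappa d/256$.

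In both cases the loss is at least $\frac1{64}(\hat h-h_\omega)^\top H(\hat h-h_\omega)$. The rule defining $\hat h$ does not involve $\omega$, so (13) proves the theorem. ∎

## Appendix E: Proofs of the Corollaries

**Proof of Corollary 1.** We may assume $N\ge Cd\Lambda$, since the claim is otherwise trivial. Hoeffding's inequality gives (A2) except with probability $\delta/2$.

Within each expert, form disjoint pairs of queries $(x,x')$, with gaps $(u,u')$. There are at least $N/3$ pairs. Allowing each pair its own scale can only reduce the residual, so

$$H\succeq\tfrac12\sum_{\text{pairs}}(u'x-ux')(u'x-ux')^\top .$$

The terms, including the factor $\frac12$, are independent and have norm at most $2$. Each has mean at least $(2\kappa/d)I$ on $\theta^{*\perp}$.

We use the matrix Chernoff bound (Tropp, 2012). Suppose independent positive semidefinite matrices of dimension at most $d$ have norm at most $R$, and their expected sum has least eigenvalue $\mu$. Then their sum has least eigenvalue at least $\mu/2$, except with probability $de^{-\mu/(8R)}$.

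This gives $\lambda\ge cN/d$ except with probability $\delta/2$. Also $|\theta^*|^2\ge2\kappa d$. Condition on the queries and apply Theorem 1 and (2). ∎

**Proof of Corollary 2.** Work on the event of Theorem 1, and let $E$ be the first bound in its part 3. Rescale so that $|\hat\theta|=|\theta^*|$, and write $\hat\theta=s\theta^*+h$ with $h\perp\theta^*$. Then

$$|h|^2\le E/\lambda,\qquad\sum_k|X_kh|^2\le\rho E .$$

By (A2), $\rho\lambda|\theta^*|^2\ge\kappa N$. The margin assumption then gives $|h|^2\le|\theta^*|^2/2$, so $|s|\ge1/2$.

Except with probability $\delta$, every informative expert satisfies $\operatorname{sign}(\alpha_k)\langle y_k,u_k\rangle\ge cm_k$. Its vote can then differ from $\operatorname{sign}(s\alpha_k)$ only if $m_k\le C|X_kh|^2$. Such experts hold at most $C\rho E$ labels in total.

No zero-trust expert is accepted, and at most $M$ informative labels are discarded. The weighted vote, multiplied by $\operatorname{sign}(s)$, is therefore at least

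$$N_+-N_--M-C\rho E .$$

This is positive by the margin assumption, since $\rho\ge1$. So $s\ge1/2$ after orientation.

Finally, optimality of $\hat\pi$ gives $s\langle\theta^*,\psi\rangle\le-\langle h,\psi\rangle$. The vector $h$ lies in the range of $H$, and $h^\top Hh=\operatorname{err}_{\mathcal S}(\hat\theta)$. The policy bound follows from the Cauchy–Schwarz inequality. ∎
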